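\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\CT}{\mathrm{C}^2}
\newcommand{\FOT}{\mathrm{FO}^2}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Av}{\mathrm{Av}}
\newcommand{\out}{\mathrm{out}}

\title{Two-variable Logic with Counting over Permutation Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Finite satisfiability of two-variable logic with counting ($\CT$) is decidable over one linear order and undecidable over two. Two finite linear orders form a permutation, and we ask what happens when this permutation must belong to a given class closed under patterns. We show that the problem is undecidable over every class of unbounded tree-width, already with one additional binary symbol. Bounded width is not enough for decidability. For infinite classes of bounded path-width that are definable in monadic second-order logic we find the exact boundary: the problem is undecidable if the class contains arbitrarily large configurations that we call bands, and Ackermann-complete otherwise. The same holds for infinite definable classes avoiding $321$. Over the class of all permutations the problem is undecidable with one additional binary symbol and decidable with none, which settles two cases left open by Charatonik and Witkowski.
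\end{abstract}

\maketitle

\section{Introduction}

The two-variable fragment $\FOT$ of first-order logic has a \textsc{NExpTime}-complete satisfiability problem~\cite{GKV}, and so does its extension $\CT$ with counting quantifiers~\cite{GOR,PST,PH}. Neither logic can say that a relation is a linear order, so orders have to be added as distinguished symbols. Finite satisfiability of $\FOT$ with two linear orders is decidable, even when the successor of one of them is available~\cite{SZ,ZH}, and it was recently shown to be \textsc{ExpSpace}-complete~\cite{BKS}. With both successors it is undecidable~\cite{Manuel}.

Counting makes successors definable. This was observed by Charatonik and Witkowski~\cite{CW}, who concluded that finite satisfiability of $\CT$ with two linear orders and two additional binary symbols is undecidable. For one linear order and any number of binary symbols they proved it equivalent to reachability in vector addition systems, now known to be Ackermann-complete~\cite{CO,Leroux}.

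A finite set with two linear orders is a permutation. The two theorems of~\cite{CW} therefore concern two extreme cases: the increasing permutations, where the orders coincide, and all permutations. Between these lie the permutation classes studied in combinatorics, such as those given by forbidden patterns. Over which of them is $\CT$ decidable? We are not aware of earlier work on this question.

In this paper we isolate an obstruction, called a \emph{band}. It consists of intervals of the two orders that advance in step. A class is \emph{wild} if it has arbitrarily long bands that are also arbitrarily wide or arbitrarily thick, and \emph{tame} otherwise. We show that $\CT$ with one additional binary symbol is undecidable over every wild class, and that every class of unbounded tree-width is wild. Some classes of bounded path-width are wild as well. Conversely, $\CT$ with any number of binary symbols is decidable over every tame class of bounded path-width that is definable in monadic second-order logic (MSO), and over every tame MSO-definable class avoiding $321$. It follows that $\CT$ is decidable over a monotone grid class exactly when the graph of the class is a forest. We do not settle tame classes of unbounded path-width in general, and we leave open the class of $231$-avoiding permutations.

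The class of all permutations is wild, so one additional binary symbol suffices for undecidability with two linear orders. We also show that with no such symbol the problem is decidable over all permutations. Both cases were left open in~\cite{CW}.

Our result on tree-width resembles Seese's theorem on monadic theories~\cite{Seese}. For ordered graphs there is no such result, since $\CT$ is decidable over all of them. Wide bands correspond to the long path property of Jel\'inek, Opler and Pek\'arek~\cite{JOP21}, who used it for lower bounds on pattern counting. Kotek, Veith and Zuleger~\cite{KVZ} decide $\CT$ together with MSO constraints on relations of bounded tree-width. In our setting the successor relations have bounded tree-width but the orders do not, and thick bands show that the difference matters. Guha, Manuel and Rishal~\cite{GMR} found a decidability boundary of a related kind for $\FOT$ on data words with predicates recognised by a monoid. Like theirs, our algorithm ends with a reduction to Reinhardt's ordered multicounter automata~\cite{Reinhardt}.

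\section{Preliminaries}

All structures are finite. Put $I=\{<_1,<_2\}$. As in~\cite{CW}, $\CT(*,b,I)$ denotes $\CT$ with arbitrarily many unary symbols, at most $b$ additional binary symbols (arbitrarily many if $b=*$), and the symbols of $I$ interpreted as linear orders.

A \emph{permutation} is a finite set of \emph{points} with two linear orders $<_1,<_2$. A \emph{class} is a family of permutations closed under isomorphisms and substructures, and $\Av(\sigma)$ is the class of permutations with no substructure isomorphic to $\sigma$. A class is \emph{definable} if it is defined by an MSO sentence. This includes all classes given by finitely many forbidden patterns. A sentence is \emph{satisfiable over} $\C$ if it has a model whose reduct to $I$ belongs to $\C$.

The \emph{quadrant} of a pair $(p,q)$ of distinct points is the pair of truth values of $p<_1q$ and $p<_2q$. We picture a permutation as two disjoint \emph{axes}, which are copies of its domain ordered by $<_1$ and by $<_2$. Thus each point has two \emph{ends}, one on each axis. An \emph{interval} is a convex subset of one axis. A point \emph{joins} two intervals if it has an end in each of them. It \emph{crosses} a set of ends if exactly one of its ends is in that set. For a set $Q$ of points, $\iota(Q)$ is the number of maximal intervals formed by the ends of $Q$.

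Following~\cite{AR}, the \emph{tree-width} and \emph{path-width} of a permutation are those of the graph that connects two points when they are consecutive in one of the orders. At most $2\iota(Q)$ edges of this graph leave $Q$. Conversely, each maximal interval of $Q$ other than a whole axis is bordered by such an edge.

A \emph{layout} is a third linear order $\prec$ on the points, and a \emph{factor} is a $\prec$-convex set. In a \emph{$k$-layout} every prefix $Q$ has $\iota(Q)\le k$, and hence every factor $F$ has $\iota(F)\le 2k$. Substructures inherit $k$-layouts. Graphs of bounded degree and bounded path-width have bounded cut-width. So in a class of bounded path-width all members have $k$-layouts for some fixed $k$.

We will use two known results. A set $W$ of vertices is \emph{well-linked} if any two subsets of $W$ of the same size $t$ are connected by $t$ vertex-disjoint paths.

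\begin{fact}[see \cite{HW}]\label{fact:linked}
For every $s$, each graph of sufficiently large tree-width has a well-linked set of size at least $s$.
\end{fact}

An \emph{ordered multicounter automaton} is a finite automaton with $\varepsilon$-transitions and non-negative counters $c_1,\dots,c_r$. It may increment and decrement counters and, for any $j$, test that $c_1=\dots=c_j=0$. It starts and accepts with all counters zero.

\begin{fact}[{\cite{Reinhardt}, \cite[Corollary VI.5]{GCL}}]\label{fact:oma}
Emptiness of ordered multicounter automata is decidable in Ackermannian time.
\end{fact}

\section{$\CT(*,0,I)$ is decidable}

We first show that, over all permutations, counting does no harm in the absence of additional binary symbols. The colouring below is familiar from the decomposition of geometric coverings~\cite{Pach}.

\begin{theorem}\label{thm:zero}
Finite satisfiability of $\CT(*,0,I)$ is decidable.
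\end{theorem}

\begin{proof}
We reduce to $\FOT$ with unary predicates, $<_1$, $<_2$ and the successor of $<_1$, whose finite satisfiability is decidable~\cite{SZ}. Let $\chi$ be quantifier-free. The truth of $\exists^{\ge k}y.\chi(p,y)$ is determined by the unary predicates of $p$ and by the numbers, truncated at $k$, of points of each atomic type in the four quadrants of $p$. We eliminate counting quantifiers from the inside out, naming subformulas by fresh unary predicates. By symmetry it suffices to express $\min(k,|B(p)|)$, where $B$ is a unary predicate and $B(p)=\{q\in B\mid q<_1p,\ q<_2p\}$.

We guess a partial colouring of $B$ with $k$ colours such that
\begin{enumerate}
\item each colour class is decreasing,
\item if $q\in B$ is uncoloured then $B(q)$ contains all colours, and
\item if $B(p)$ contains two points of one colour then it contains all colours.
\end{enumerate}
Under (2) and (3), $\min(k,|B(p)|)$ is the number of colours in $B(p)$, which $\FOT$ can determine. Conditions (1) and (2) are $\FOT$ sentences. To express (3), use the successor to mark the points of each colour alternately as even and odd. By (1), $B(p)$ meets a colour class in a set of consecutive members, so it contains two of them iff it contains both parities.

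To see that such a colouring exists, scan $B$ along $<_1$ with $k$ registers. A new point goes to an empty register if there is one. Otherwise it overwrites the $<_2$-greatest stored point, provided it is $<_2$-smaller than that point. Colour each stored point by its register. Conditions (1) and (2) are immediate. For (3), consider the moment when the earlier of the two points was overwritten. All other registers then held $<_2$-smaller points, and these belong to $B(p)$.
\end{proof}

\section{Undecidability of $\CT(*,1,I)$ over wild classes}

\subsection{Bands}

Intuitively, a band is a group of intervals that share a common clock.

\begin{definition}
A \emph{band} of \emph{width} $k$ and \emph{length} $N\ge2$ in a permutation consists of
\begin{itemize}
\item $k$ disjoint intervals, called \emph{tracks}, each oriented along its axis or against it,
\item a division of each track $T$ into non-empty intervals $T(1),\dots,T(N)$, listed according to its orientation, and
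\item a connected graph on the tracks such that, for each edge $\{T,T'\}$ and each $i$, some point joins $T(i)$ and $T'(i)$. Such a point is a \emph{rung}.
\end{itemize}
\emph{Stage} $i$ is the union of the intervals $T(i)$. A \emph{fibre} is a point that joins two adjacent tracks and has its ends in equal or consecutive stages. A \emph{cut} is a union of initial segments of the tracks that contains stage $1$ and is disjoint from stage $N$. The \emph{thickness} of the band is the least number of fibres crossing a cut.
\end{definition}

\begin{definition}
Let $n\ge2$. A class is \emph{$n$-tame} if in its members every band of length at least $n$ has width and thickness less than $n$. It is \emph{tame} if it is $n$-tame for some $n$, and \emph{wild} otherwise.
\end{definition}

\begin{example}\label{ex:osc}
For $0\le i<4n$ take the point with coordinates $(i,i+2)$ if $i$ is even and $(i,i-2)$ if $i$ is odd. Replace each point by an increasing run of $n$ points that are consecutive in both orders. Take the two axes as tracks. Let stage $s$ consist of coordinates $4s-4,\dots,4s-1$, with coordinates $-1$ and $4n$ added to the first and last stage. This is a band of length $n$ in which all points are fibres.

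Suppose a cut stops at coordinate $a$ on the first axis and at $b$ on the second. If $b<a$, or $b=a$ is odd, it is crossed by the whole run with even $i\in\{a-2,a-1\}$. Otherwise it is crossed by the whole run with odd $i\in\{a+1,a+2\}$. So the thickness is at least $n$. Here $<_1$ is a $4$-layout. Hence the class of permutations in which $<_1$ is a $4$-layout is wild, although it is definable and has bounded path-width.
\end{example}

We obtain new bands by merging consecutive stages, and by \emph{restricting} to the stages $a,\dots,b$, where $a<b$. A cut of the restriction extends to a cut of the whole band by adding the stages before $a$. A fibre crossing the extended cut has an end before stage $b$ and an end after stage $a$, so both its ends lie in stages $a,\dots,b$. This gives the following.

\begin{fact}\label{fact:light}
Restriction does not lower thickness. In a member of an $n$-tame class, for any $n$ consecutive stages $a,\dots,b$ of a band there is a cut that contains stage $a$, is disjoint from stage $b$, and is crossed by fewer than $n$ fibres.
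\end{fact}

\subsection{One binary symbol}

\begin{lemma}\label{lem:one}
Let $\varphi\in\CT(*,*,I)$ imply that its additional binary symbols $g_1,\dots,g_r$ are partial injections. One can compute a sentence of $\CT(*,1,I)$ that has models on exactly the same permutations.
\end{lemma}

\begin{proof}
Take a binary symbol $s$ and unary symbols $K_c$ and $P_{i,c}$ for $i\le r$ and $c\le r^2$. Replace $g_i(x,y)$ everywhere by $s(x,y)\wedge\bigvee_c(P_{i,c}(x)\wedge K_c(y))$. A model of the result clearly defines a model of $\varphi$.

Conversely, take a model of $\varphi$. Call two distinct points \emph{conflicting} if they are $g_i(p)$ and $g_j(p)$ for some $p,i,j$. Each point conflicts with fewer than $r^2$ others, so we can choose colour classes $K_c$ without conflicts. Let $s$ be the union of the $g_i$, and let $P_{i,c}(p)$ hold iff $g_i(p)\in K_c$. The displayed formula then defines $g_i$.
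\end{proof}

Thus we may use any number of partial injections. The successor of an order is the unique bijection from non-greatest to non-least elements that moves each element forward~\cite[Lemma 3.1]{CW}. So we have both successors, also relativised to any unary predicate. By guessing a run of a finite automaton we can then enforce any regular property of the labels read along either order.

\subsection{Wide bands}

\begin{lemma}\label{lem:wide}
Suppose that for every $n$ some member of $\C$ has a band of length and width at least $n$. Then satisfiability of $\CT(*,1,I)$ over $\C$ is undecidable.
\end{lemma}

\begin{proof}
We claim that for every $m$ some member has a band of length at least $3m$ whose graph contains a path $T_0,\dots,T_m$. A large connected graph has a long path or a vertex of large degree. If a track $T$ has $m$ stages and $m$ neighbours, then each $T(i)$ is joined to each neighbour, and so the permutation contains every permutation of size $m$. If this happens for all $m$, then $\C$ contains all permutations, and the claim holds too: place $m+1$ tracks alternately on the two axes and draw the rungs.

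We reduce from the following undecidable problem~\cite{vEB}. Given tiles with horizontal and vertical constraints, and tiles $t_0,t_1$, can some rectangle be tiled with $t_0$ in the lower left and $t_1$ in the upper right corner?

The sentence labels each point $p$ with a tile, a number $d(p)\in\{1,2\}$, a direction $\sigma_e(p)$ along each order $<_e$, and optional marks \emph{top} and \emph{right}. Let $U_e(p)$ be the nearest point in direction $\sigma_e(p)$ with the same value of $d$. Let $R(p)$ be the neighbour of $p$ in direction $\sigma_{d(p)}(p)$. Both are definable from relativised successors without quantifiers. We require the following.
\begin{enumerate}
\item If $p$ is not \emph{top}, then $U_1(p)$ and $U_2(p)$ exist and are the same point $U(p)$. It has the same directions and the same mark \emph{right} as $p$.
\item If $p$ is not \emph{right} and $e=d(p)$, then $R(p)$ exists and $d(R(p))\ne e$. It has the same direction $\sigma_e$ and the same mark \emph{top} as $p$.
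\item If $p$ has neither mark and $e=d(p)$, then the point two steps from $p$ in direction $\sigma_e(p)$ has label $d=e$.
\item Tiles respect the constraints along $U$ and $R$, in the cases covered by (1) and (2). Every point with both marks has tile $t_1$. Some point $o$ with tile $t_0$ is not $R(p)$ for any $p$ without the mark \emph{right}.
\end{enumerate}

Suppose a $w\times h$ rectangle can be tiled, and take a band as in the claim with $m\ge w,h$. For $1\le j\le w$ and $1\le i\le h$ let $p(j,i)$ be a rung joining $T_{j-1}$ and $T_j$ in stage $2i+j$. These points form a member of $\C$. Label $p(j,i)$ with the axis of $T_j$, the orientations of its two tracks, and the tile and marks of square $(j,i)$. For $0<j<w$ the track $T_j$ reads $p(j,1),p(j+1,1),p(j,2),p(j+1,2),\dots$, while $T_0$ and $T_w$ carry one column each. Hence (1)--(4) hold.

Conversely, take a model on any permutation. If $p$ has neither mark, then by (1)--(3) the points $p$, $R(p)$, $U(p)$, $R(U(p))$ are consecutive in $<_{d(p)}$ and their labels $d$ alternate. So $U(R(p))=R(U(p))$. By (2), $R$ is injective on points not marked \emph{right}, so the $R$-path from $o$ reaches a point marked \emph{right}. By (1), the $U$-path from $o$ is monotone in $<_1$, so it reaches a point marked \emph{top}. Since $U$ preserves \emph{right}, $R$ preserves \emph{top}, and the two commute, the points $U^i(R^j(o))$ describe a tiled rectangle with the required corners.
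\end{proof}

\subsection{Thick bands}

A thick band need not contain a large grid, so we simulate a counter machine instead. Intuitively, each unit of a counter travels along fibres from its increment to its decrement. A unit cannot jump over a stage, so closing a stage to traffic performs a zero test.

\begin{lemma}\label{lem:thick}
Suppose there is $k$ such that for every $n$ some member of $\C$ has a band of width at most $k$ whose length and thickness are at least $n$. Then satisfiability of $\CT(*,1,I)$ over $\C$ is undecidable.
\end{lemma}

\begin{proof}
We may assume that all these bands have the same graph and the same axes and orientations of tracks. Let $M$ be a two-counter machine with operations $\mathit{inc}(c)$, $\mathit{dec}(c)$ and $\mathit{zero}(c)$. It is undecidable whether $M$ has a run from its initial to its final state that starts and ends with zero counters~\cite{Minsky}. We may assume that such a run has at least two steps.

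Labels of ends are unary predicates of their points. Our sentence says the following, where (3)--(5) are stated separately for each counter $c$.
\begin{enumerate}
\item Disjoint intervals on the prescribed axes are marked as tracks and divided into stages. For each edge $\{T,T'\}$ some points joining $T$ and $T'$ are marked as rungs. Each $T(i)$ and each $T'(i)$ contains an end of exactly one of them, and any two of them come in the same order on $T$ and on $T'$.
\item Each $T(i)$ has a label consisting of a transition of $M$ and a track. The two ends of a marked rung have equal labels. The transitions along a track form a path from the initial to the final state.
\item For one fixed edge, a bijection sends each marked rung labelled $\mathit{inc}(c)$ to a later one labelled $\mathit{dec}(c)$.
\item Some points joining adjacent tracks are \emph{selected}, with one end declared the \emph{entry} and the other the \emph{exit}. A stage labelled by $\mathit{inc}(c)$ and a track $T$ contains exactly one entry marked \emph{free}, which lies on $T$. The same holds for $\mathit{dec}(c)$ and exits, and no other end is free. A bijection sends each non-free exit to an earlier non-free entry on the same track.
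\item No selected point has an end in a stage labelled $\mathit{zero}(c)$. No selected point has its entry before, and its exit after, a marked rung labelled $\mathit{zero}(c)$ that joins the same two tracks.
\end{enumerate}
Each condition is a regular property of one order or a $\CT$ statement about the orders and partial injections, so Lemma~\ref{lem:one} applies.

Take a model on any permutation. By (1) and connectivity, all tracks have the same number of stages, and the $i$-th marked rung of each edge lies in stage $i$. So by (2) the stages spell a path of $M$. By (3) the counters never become negative along it and end at zero. Let stage $z$ be labelled $\mathit{zero}(c)$. Let $e$ and $x$ be the numbers of entries and exits in the stages before $z$, and let $a$ and $b$ be the numbers of increments and decrements of $c$ there. By (5), a selected point with its entry before stage $z$ has its exit before stage $z$, so $e\le x$. The bijection in (4) gives $x-b\le e-a$. Hence $a\le b$, and the zero test is correct.

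Conversely, suppose $M$ has a run with $t$ steps. By Fact~\ref{fact:light} some member of $\C$ has a band of our shape with length $t$ and thickness at least $t$. Assign step $i$ to stage $i$. Consider the network on the ends in the band with an arc of infinite capacity from each end to its predecessor on its track, and arcs of capacity $1$ in both directions between the ends of each fibre. The cuts of finite capacity between stages $1$ and $t$ are the cuts of the band. By the max-flow min-cut theorem, after cancelling opposite flows, there are $t$ paths from stage $1$ to stage $t$ that together use each fibre at most once.

Match the increments of each counter with later decrements, as in (3). No matched pair encloses a zero test of its counter. Give each pair its own path. For a pair in stages $i<j$, let $v$ be the first end of its path in stage $j$, and let $u$ be the last end before $v$ in stage $i$. No arc raises the stage by more than one. So $u$ and $v$ exist, the subpath from $u$ to $v$ stays within stages $i,\dots,j$, and it begins and ends with a fibre.

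Select the fibres of this subpath, in the direction in which they are traversed. Declare $u$ and $v$ free and put their tracks into the labels of stages $i$ and $j$. Send every other exit to the next entry on the subpath. Then (1)--(5) hold.
\end{proof}

A wild class satisfies the assumption of Lemma~\ref{lem:wide} or that of Lemma~\ref{lem:thick}. We have thus proved the following.

\begin{theorem}\label{thm:wild}
Satisfiability of $\CT(*,1,I)$ is undecidable over every wild class. In particular, it is undecidable over all permutations.
\end{theorem}

\subsection{Classes of unbounded tree-width}

We now show that large tree-width forces large bands. We add tracks to a band until nothing leads out of it, and then use it to separate a well-linked set. A similar plan was used for clique-width by Duron, M\"ahlmann and Toru\'nczyk~\cite{DMT}.

A stage is \emph{inner} if it is neither the first nor the last. A band is \emph{closed} if every point with an end in an inner stage is a fibre.

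\begin{lemma}\label{lem:close}
For all $k$ and $m\ge2$ there is $N(k,m)\ge m$ with the following property. Every band of width $k$ and length $N(k,m)$ can be restricted and merged to a band of length $m$ that either extends to a band of width $k+1$, or becomes closed after adding edges to its graph.
\end{lemma}

\begin{proof}
Suppose the first outcome is impossible. Let $J$ be a set of consecutive stages. A stage of $J$ \emph{leaks} from $J$ if some point has one end in it and the other end outside the stages of $J$.

Fewer than $\beta=k(k+1)m^2$ stages leak from any $J$. Otherwise restrict the band to $J$ and choose one witnessing point for each leaking stage. At least $(k+1)m^2$ witnesses have an end on the same track. Their other ends lie in the at most $k+1$ intervals that the tracks leave uncovered on the other axis, so $m^2$ of them lie in one such interval $T$. By the Erd\H{o}s--Szekeres theorem, $m$ of these witnesses form a monotone sequence. Merge $J$ into $m$ stages with one witness each, and orient and divide $T$ accordingly. Then $T$ is a new track, a contradiction.

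Let $M=m^{k^2+1}$ and $r=\beta(M+1)$. If the band is long enough, we can choose non-empty sets of consecutive stages $J_0\supset J_1\supset\dots\supset J_r$ such that $J_{t+1}$ contains neither the first stage of $J_t$ nor a stage leaking from $J_t$. For $t<r$ let $L_t$ consist of the stages of $J_t$ that precede $J_{t+1}$. A point with an end in $L_{t+1}$ has both ends in $J_t$. So if a point has ends in $L_s$ and $L_t$, then $|s-t|\le1$.

Fewer than $\beta$ of the sets $L_t$ contain a stage leaking from $L_0\cup\dots\cup L_{r-1}$. Hence $M$ consecutive sets $L_t$ contain none, and we take these as new stages. Now every point with an end in an inner stage has its other end in the same or a neighbouring stage. This property survives restriction and merging.

It remains to adjust the graph. Let $E(J)$ be the set of pairs of tracks joined by a point with both ends in $J$. Start with $J$ consisting of all $M$ stages, and split it into $m$ equal parts. If some part has a smaller set $E$, replace $J$ by that part and repeat. After at most $k^2$ replacements all $m$ parts have the same set $E$ as $J$. Taking the parts as stages and $E(J)$ as the set of edges, we obtain a closed band.
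\end{proof}

\begin{theorem}\label{thm:tw}
Every tame class has bounded tree-width.
\end{theorem}

\begin{proof}
Let the class be $n$-tame. Put $N_n=2n$ and $N_k=N(k,N_{k+1})$ for $k<n$. By Fact~\ref{fact:linked} it suffices to show that no member has a well-linked set $W$ with $|W|\ge 6nN_1$.

Given such a set, divide the first axis into $N_1$ intervals, each with ends of at least $6n$ points of $W$. This is a band of width $1$. Apply Lemma~\ref{lem:close} repeatedly. Width $n$ cannot be reached, so we arrive at a closed band of width less than $n$ and length at least $2n$. Each of its stages still contains the first-axis ends of at least $6n$ points of $W$.

Apply Fact~\ref{fact:light} to the first $n$ and to the last $n$ stages, obtaining cuts $C\subset C'$. The set $X=C'\setminus C$ is a union of fewer than $n$ intervals. It contains stage $n$ and lies within the inner stages. Every point crossing $X$ is therefore a fibre crossing $C$ or $C'$, and there are fewer than $2n$ such points.

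Let $Q$ be the set of points whose first-axis end lies in $X$. The set of ends of $Q$ differs from $X$ in fewer than $2n$ elements. So $\iota(Q)<3n$, and fewer than $6n$ edges leave $Q$. But $Q$ contains $6n$ points of $W$ from stage $n$ and misses $6n$ points of $W$ from stage $1$. This contradicts well-linkedness.
\end{proof}

\section{Satisfiability of $\CT(*,*,I)$}

In this section we prove the converse of Theorem~\ref{thm:wild} for definable classes of bounded path-width and for definable subclasses of $\Av(321)$. The proof has three parts. We first find layouts in which the two orders have a nested structure of bounded depth. We then replace the input sentence by first-order conditions and matchings. Finally, we check the matchings with an ordered multicounter automaton.

\subsection{Stratifications}

A \emph{gap} of a layout is a place between two consecutive points. A pair $p\prec q$ \emph{spans} the gaps between $p$ and $q$.

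\begin{definition}
A \emph{$d$-stratification} of a permutation consists of a layout, a \emph{rank} in $\{1,\dots,d\}$ for each gap, a colouring of the points with $d$ colours, and a set of \emph{exceptional} pairs. The rank of a pair $p\prec q$ is the least rank of a gap that it spans. We require that
\begin{enumerate}
\item the quadrant of a non-exceptional pair $p\prec q$ depends only on its rank and on the colours of $p$ and $q$, and
\item each gap has at most $d$ \emph{guards}, which are points such that every exceptional pair spanning the gap contains one of them.
\end{enumerate}
A permutation that has a $d$-stratification is \emph{$d$-stratified}.
\end{definition}

Substructures of a $d$-stratified permutation are $d$-stratified: a new gap gets the least rank of the gaps it replaces, and the surviving guards of any one of them. Our first example is the word encoding of forest grid classes~\cite{AABRV}.

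\begin{lemma}\label{lem:forest}
Suppose the axes are divided into intervals so that the points joining any two of them form a monotone sequence, and the joined pairs form a forest with at most $d$ edges. Then the permutation is $d$-stratified.
\end{lemma}

\begin{proof}
Going through the forest, orient the intervals so that any two of them order the points joining them in the same way. Each interval linearly orders the points with an end in it. The union of these orders is acyclic. Indeed, a shortest cycle uses each order at most once. It cannot have length two, by the choice of orientations, and a longer one would give a cycle in the forest. Extend the union to a layout and colour each point by its edge. One rank suffices, and no pair is exceptional.
\end{proof}

\begin{lemma}\label{lem:glue}
Let a permutation be partitioned into $d$-stratified parts $P_1,\dots,P_r$. Suppose there are a colouring with $e$ colours and sets $S_1,\dots,S_{r-1}$ of at most $e$ points each, with the following property. For $p\in P_i$ and $q\in P_j$ with $i<j$, the quadrant of $(p,q)$ depends only on the colours of $p$ and $q$, unless $\{p,q\}$ meets all of $S_i,\dots,S_{j-1}$. Then the permutation is $d'$-stratified, where $d'$ depends only on $d$ and $e$.
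\end{lemma}

\begin{proof}
Concatenate the layouts. Give rank $1$ to the gaps between parts and raise all other ranks by one. The new colour of a point consists of its old colour, its given colour, and the function that maps ranks and colours to quadrants in its part. Keep the old exceptional pairs and add those excluded in the statement. A gap inside $P_i$ or directly after it is guarded by its old guards, if any, together with $S_{i-1}\cup S_i$.
\end{proof}

The lemma applies in particular when $r$ and all the numbers $\iota(P_i)$ are bounded. In that case we colour each point by the two maximal intervals of its part that contain its ends, and take all $S_i$ empty. We call this case a \emph{bounded union}.

\subsection{Stratifying tame classes}

Fix an $n$-tame class $\C$. Suppose that the axes of a permutation are divided into oriented intervals, again called tracks, and that its points are partitioned into \emph{blocks} $Q_1,\dots,Q_r$. The blocks are \emph{aligned} if on every track the ends from $Q_i$ precede the ends from $Q_j$ whenever $j\ge i+2$. The \emph{kind} of a point is the pair of tracks that it joins. The kinds that occur are the edges of a graph on the non-empty tracks.

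\begin{lemma}\label{lem:step}
Let a member of $\C$ have at most $K$ tracks and aligned blocks. Suppose that the graph of kinds is connected, each block contains points of all kinds, and every union of at most $8n$ consecutive blocks is $d$-stratified. Then the permutation is $d'$-stratified, where $d'$ depends only on $n,K,d$.
\end{lemma}

\begin{proof}
We may assume $r>8n$. Put $N=\lceil r/3\rceil$. On each track $T$ let $T(1)$ begin where $T$ begins, and for $1<s\le N$ let $T(s)$ begin at the first end from $Q_{3s-2}$. By alignment, the ends of $Q_{3s-2}$ lie in stage $s$, those of $Q_{3s-1}$ in stages $s-1$ and $s$, and those of $Q_{3s}$ in stages $s$ and $s+1$. So we have a band in which all points are fibres.

For each $f\ge1$ with $fn\le N$ apply Fact~\ref{fact:light} to the stages $(f-1)n+1,\dots,fn$. This gives cuts $C_1\subset C_2\subset\cdots$, where $C_f$ is crossed by a set $S_f$ of fewer than $n$ points. Put $C_0=\emptyset$, and append the set of all ends to the sequence. Let $P_f$ consist of the points whose first-axis end lies in $C_f\setminus C_{f-1}$. These ends lie in at most $2n$ consecutive stages. So $P_f$ lies in at most $6n+3\le 8n$ consecutive blocks and is $d$-stratified.

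Let $p\in P_i$ and $q\in P_j$, and suppose that $p,q\notin S_f$ for some $f$ with $i\le f<j$. Then both ends of $p$ lie in $C_f$ and both ends of $q$ lie outside it. On a common track the end of $p$ therefore comes first, and the quadrant of $(p,q)$ depends only on the two kinds. Lemma~\ref{lem:glue} completes the proof.
\end{proof}

\begin{lemma}\label{lem:tracks}
Let a member of $\C$ have a $k$-layout, at most $K$ tracks, and aligned blocks that are consecutive factors of the layout. If each block is $d$-stratified, then the permutation is $d'$-stratified, where $d'$ depends only on $n,k,K,d$.
\end{lemma}

\begin{proof}
The assumptions are inherited by substructures. We use induction on the number of kinds, which is at most $K^2$. If the graph of kinds is disconnected, then each component has fewer kinds, and the permutation is a bounded union of the corresponding sets of points.

Suppose it is connected. From left to right, collect the blocks into shortest groups that contain all kinds. This leaves a possibly empty remainder with fewer kinds, which we attach to the last group. Each group is then a union of one block and at most two factors with fewer kinds. By induction and bounded unions, any union of at most $8n$ consecutive groups is stratified with a bounded parameter. The groups are aligned, so Lemma~\ref{lem:step} applies to them.
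\end{proof}

The next induction is in the style of Simon's factorisation forests~\cite{Simon}, as applied to path decompositions in~\cite{BP}.

\begin{proposition}\label{prop:strat}
If a tame class $\C$ has bounded path-width or is contained in $\Av(321)$, then there is $d$ such that all its members are $d$-stratified.
\end{proposition}

\begin{proof}
First let all members have $k$-layouts. Given a non-empty factor $F$, mark the ends of the points before $F$ by $L$ and those of the points after $F$ by $R$. Add a mark $L$ at both extremities of each axis. Let $\rho(F)$ be the number of alternations between $L$ and $R$ along the axes, ignoring unmarked ends. Then $\rho(F)\le 2k+4$. Shrinking $F$ only adds marks, so it cannot decrease $\rho$. We show by downward induction on $\rho(F)$ that $F$ is stratified with a parameter depending only on $n$ and $k$.

From left to right, cut off shortest factors $F_1,\dots,F_r$ of $F$ with $\rho(F_i)=\rho(F)$. The remainder $G$ is empty or has a larger value of $\rho$. The same is true of each $F_i$ without its last point. So $G$ and all $F_i$ are stratified with a bounded parameter.

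Let $T$ be one of the at most $2k$ maximal intervals of ends of $F$. Both neighbours of $T$ are marked. Passing from $F$ to $F_i$ adds marks inside $T$ without increasing the number of alternations. There are three cases.
\begin{itemize}
\item Both neighbours are $L$. Taking $i=1$ shows that $T$ contains only ends of $F_1$.
\item Both neighbours are $R$. Taking $i=r$ shows that $T$ contains only ends of $F_r\cup G$.
\item The neighbours differ. Orient $T$ from $L$ to $R$. For every $i$, the ends of points before $F_i$ then precede on $T$ the ends of points after $F_i$.
\end{itemize}
Thus $F_2,\dots,F_{r-1}$ are aligned blocks of their union $Q$, with tracks given by the third case. Lemma~\ref{lem:tracks} applies to $Q$, and $F$ is a bounded union of $F_1$, $Q$, $F_r$ and $G$.

Now let $\C\subseteq\Av(321)$. Every member has a staircase decomposition~\cite{AABRSW}: each axis is divided into consecutive intervals so that only the pairs numbered $(1,1),(2,1),(2,2),(3,2),\dots$ are joined, each by an increasing sequence. Take the non-empty sequences as blocks and the two axes as tracks. The blocks are aligned, and there is only one kind. Any $8n$ of them form an $8n$-stratified permutation by Lemma~\ref{lem:forest}. So Lemma~\ref{lem:step} applies.
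\end{proof}

\subsection{Normal form and star types}

By adding fresh predicates, every $\CT$ sentence can be brought in exponential time to the form
\[
\varphi=\forall x\forall y.(\alpha(x,y)\vee x=y)\ \wedge\ \bigwedge_{h=1}^m\forall x\exists^{=1}y.(f_h(x,y)\wedge x\ne y),
\]
where $\alpha$ is quantifier-free and the $f_h$ are additional binary symbols~\cite{PH,CW}. The two sentences have models on the same permutations, except possibly those below an exponential size bound, which can be examined directly. In a model we write $f_h(p)$ for the unique witness of $p$.

We use the message types and the colouring technique of~\cite{PH}. Add $2m^2+1$ unary predicates, called \emph{tags}, and consider only atomic 1-types with exactly one tag. The tag of $p$ is $\kappa(p)$. A digraph of out-degree at most $m^2$ without loops is $(2m^2+1)$-colourable. So every model can be tagged in such a way that
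\begin{equation}\label{eq:tags}
\kappa(f_g(f_h(p)))\ne\kappa(p)\quad\text{whenever}\quad f_g(f_h(p))\ne p.
\end{equation}

Let $\mu(x,y)$ be an atomic 2-type of distinct elements, and let $\mu^{-1}$ be obtained by swapping $x$ and $y$. The type $\mu$ is \emph{legal} if both $\mu$ and $\mu^{-1}$ imply $\alpha$. It is a \emph{message} if it contains some $f_h(x,y)$. It is \emph{invertible} if both $\mu$ and $\mu^{-1}$ are messages, and \emph{silent} if neither is.

Suppose the points of a permutation carry 1-types. Then $\mu$ \emph{fits} a pair of distinct points if it agrees with their 1-types and their quadrant. A pair is \emph{bad} if no legal silent type fits it. A message is \emph{bad} if no legal silent type has the same 1-types and quadrant.

A \emph{star type} consists of a 1-type and a set of legal messages that give $x$ this 1-type. We require that each $f_h(x,y)$ occurs in exactly one of the messages, and that distinct invertible messages give $y$ distinct tags. If $p$ carries a star type, $\out(p)$ is the set of tags that its messages give to $y$.

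\begin{lemma}\label{lem:stars}
The sentence $\varphi$ has a model on a permutation iff the points can be given star types satisfying the following conditions.
\begin{enumerate}
\item[(S1)] For every $p$ there are distinct points $q_\mu$, one for each non-invertible message $\mu$ of $p$, such that $\mu$ fits $(p,q_\mu)$ and $\kappa(p)\notin\out(q_\mu)$.
\item[(S2)] Every bad pair $(p,q)$ has $\kappa(q)\in\out(p)$ or $\kappa(p)\in\out(q)$. For every $p$, the number of bad pairs $(p,q)$ with $\kappa(q)\in\out(p)$ is at most the number of bad messages of $p$.
\item[(S3)] For every invertible $\mu$ containing $x<_1y$ there is a bijection $g_\mu$ from the points with message $\mu$ to the points with message $\mu^{-1}$ such that $\mu$ fits every pair $(p,g_\mu(p))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a model satisfying~\eqref{eq:tags}, and give $p$ the 2-types of the pairs $(p,f_h(p))$. Distinct witnesses give distinct messages. If $p$ sends invertible messages to $q\ne q'$, then $q'$ is a witness of a witness of $q$, so their tags differ. Thus we obtain star types, and the witnesses provide the bijections in (S3). If $p$ sends a non-invertible message to $q$, then $p$ is not a witness of $q$, so $\kappa(p)\notin\out(q)$ by~\eqref{eq:tags}. This gives (S1).

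A bad pair $(p,q)$ carries a message in at least one direction, which gives the first part of (S2). If $\kappa(q)\in\out(p)$, then by the previous observation $q$ does not send a non-invertible message to $p$. Hence $p$ sends a message to $q$, and this message is bad. This gives the second part.

Conversely, assume (S1)--(S3) and put $g_{\mu^{-1}}=g_\mu^{-1}$. Let the \emph{target} of a message $\mu$ of $p$ be $q_\mu$ or $g_\mu(p)$, and give the type $\mu$ to $p$ and its target. The tag of a target belongs to $\out(p)$.

No pair receives two different types. If $q$ is the target of a non-invertible message of $p$, then $p$ is not a target of $q$ by (S1). In particular no invertible message connects them. Moreover, distinct non-invertible messages of $p$ have distinct targets by (S1), and distinct invertible ones have targets with distinct tags.

The targets of the bad messages of $p$ are distinct points $q$ with $(p,q)$ bad and $\kappa(q)\in\out(p)$. By (S2) there are no other such points, and so every bad pair has received a type. Give each remaining pair a legal silent type that fits it. Now all types are legal and each point sends exactly the messages of its star type, so $\varphi$ holds.
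\end{proof}

\subsection{Matchings and automata}

Conditions (S1) and (S2) are first-order. To check (S3) we split the bijections into simple pieces.

Fix a $d$-stratification. A \emph{$\theta$-matching} is a set of pairs $p\prec q$ of quadrant $\theta$ whose left points are distinct and whose right points are distinct. It is \emph{flat} if no two of its pairs span the same gap. It is \emph{pure of rank $i$} if all its pairs have rank $i$ and, moreover, every pair $p\prec q$ of rank $i$ from one of its left points to one of its right points has quadrant $\theta$.

\begin{lemma}\label{lem:split}
Every $\theta$-matching can be partitioned into at most $D=d+d^3(8d+1)$ flat or pure $\theta$-matchings.
\end{lemma}

\begin{proof}
At most $d$ exceptional pairs of the matching span any gap, one for each guard. Colouring them greedily from left to right, we split them into $d$ flat matchings.

Every non-empty subgraph of the graph of all exceptional pairs has a vertex of degree at most $2d$. This is clear if it has at most $d+1$ vertices. Otherwise consider its first $d+1$ vertices and the gap following them. One of these vertices is not a guard of the gap. It has at most $d$ neighbours before the gap, and its neighbours after the gap are guards. Consequently, any $z$ points contain at most $2dz$ exceptional pairs.

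Say that two non-exceptional pairs of the matching \emph{conflict} if the left point of one and the right point of the other form an exceptional pair, in this order. Among any $z$ pairs there are at most $4dz$ conflicts, so the pairs can be split into $8d+1$ sets without conflicts. Split these further by rank and by the two colours. In a resulting set no pair from a left point to a right point is exceptional, so the set is pure.
\end{proof}

\begin{lemma}\label{lem:code}
For every $d$ there are a finite alphabet and two MSO formulas such that every $d$-stratified permutation, listed along its layout, can be labelled by letters so that the formulas define $<_1$ and $<_2$ in the resulting word.
\end{lemma}

\begin{proof}
Call two points before a gap \emph{equivalent} at that gap if they have the same quadrants with all points after it. The class of a non-guard is determined by its colour, the least rank of the gaps from it up to the given gap, and its quadrants with the guards. So there are at most $d+d^24^d$ classes, which we number at each gap. Equivalent points remain equivalent at the next gap.

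The letter of $q$ records the number of the class of $q$ at the following gap. For each class at the preceding gap, it also records its quadrant with $q$ and its number at the following gap. A finite automaton reading the word from $p$ to $q$ then finds the quadrant of $(p,q)$.
\end{proof}

\begin{proposition}\label{prop:dec}
Let $\C$ be a definable class whose members are all $d$-stratified. Then satisfiability of $\CT(*,*,I)$ over $\C$ is decidable in Ackermannian time.
\end{proposition}

\begin{proof}
Let $\varphi$ be in normal form. We construct an ordered multicounter automaton that is non-empty iff $\varphi$ is satisfiable over $\C$.

A bijection $g_\mu$ from (S3) consists of two matchings. The forward one contains the pairs $(p,g_\mu(p))$ with $p\prec g_\mu(p)$, and the backward one contains the remaining pairs, reversed. Their quadrants are determined by $\mu$. We reserve $D$ \emph{slots} for each of these matchings. The automaton first guesses, for each slot, whether it is flat or pure, and of which rank. Each input position carries a letter from Lemma~\ref{lem:code}, the rank of the following gap and a star type. It also says in which slots it is a left point and in which a right point.

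The finite control checks the following MSO properties of the input.
\begin{itemize}
\item The word defines a member of $\C$, and the star types satisfy (S1) and (S2).
\item For each $\mu$ in (S3), the left points of its forward slots and the right points of its backward slots partition the points with message $\mu$. The opposite sets partition the points with message $\mu^{-1}$.
\item In a flat slot, sending each left point to the first right point after it is a bijection, and all these pairs have the quadrant of the slot.
\item In a pure slot of rank $i$, every pair of rank $i$ from a left point to a later right point has the quadrant of the slot.
\end{itemize}

It remains to check that in a pure slot of rank $i$ the left points can be matched bijectively with later right points by pairs of rank $i$. Such a pair spans a gap of rank $i$ and no gap of smaller rank. We give the slot two counters, \emph{waiting} and \emph{ready}. At a position, the automaton decrements \emph{ready} if it is a right point, and then increments \emph{waiting} if it is a left point. At a gap of rank $i$ it moves units from \emph{waiting} to \emph{ready} and tests that \emph{waiting} is zero. At a gap of smaller rank it tests that both counters are zero. These operations succeed and end with zero counters exactly when the required bijection exists.

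Order the counters by decreasing rank, with the \emph{waiting} counters of each rank before its \emph{ready} counters. The counters tested at a gap then form an initial segment, as required.

An accepted word gives (S1)--(S3) on a member of $\C$, and hence a model by Lemma~\ref{lem:stars}. Conversely, a model over $\C$ gives an accepted word by Lemmas~\ref{lem:stars}, \ref{lem:split} and~\ref{lem:code}. The construction is primitive recursive in $\varphi$, so Fact~\ref{fact:oma} yields the bound.
\end{proof}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Let $\C$ be a permutation class.
\begin{enumerate}
\item If $\C$ is wild, in particular if it has unbounded tree-width, then satisfiability of $\CT(*,1,I)$ over $\C$ is undecidable.
\item Suppose that $\C$ is tame and definable, and that it has bounded path-width or is contained in $\Av(321)$. Then satisfiability of $\CT(*,*,I)$ over $\C$ is decidable. If $\C$ is infinite, the problem is Ackermann-complete, already for $\CT(*,1,I)$.
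\end{enumerate}
\end{theorem}

\begin{proof}
Part (1) combines Theorems~\ref{thm:wild} and~\ref{thm:tw}. The upper bound in (2) combines Propositions~\ref{prop:strat} and~\ref{prop:dec}. An infinite class has members of all sizes, so a sentence that does not mention $<_2$ is satisfiable over it iff it is finitely satisfiable. With one additional binary symbol this problem is at least as hard as reachability in vector addition systems~\cite[Section 5]{CW}, which is Ackermann-hard~\cite{CO,Leroux}.
\end{proof}

We finish with two families in which the answer can be read off directly. A \emph{monotone grid class} is given by a matrix whose entries are increasing, decreasing or empty. Its members are the permutations whose axes can be divided into intervals, one for each column and each row, so that the points joining a column and a row are as the entry prescribes. The \emph{graph} of the matrix has the rows and columns as vertices and the non-empty entries as edges.

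\begin{corollary}
Satisfiability of $\CT(*,*,I)$ over a monotone grid class is decidable iff the graph of its matrix is a forest. The same holds for $\CT(*,1,I)$.
\end{corollary}

\begin{proof}
If the graph is a forest, the class is given by finitely many forbidden patterns~\cite{AABRV}, so Lemma~\ref{lem:forest} and Proposition~\ref{prop:dec} apply. Otherwise the class has unbounded tree-width~\cite{JOP20}.
\end{proof}

\begin{corollary}
Let $\sigma$ be a permutation of size at least $3$ other than $132$, $213$, $231$ and $312$. Then satisfiability of $\CT(*,1,I)$ over $\Av(\sigma)$ is undecidable.
\end{corollary}

\begin{proof}
All these classes have unbounded tree-width; see~\cite{JOP21}.
\end{proof}

\section{Conclusion}

We have shown that $\CT$ with two linear orders and one more binary symbol is undecidable over every wild permutation class, and hence over every class of unbounded tree-width. Among definable classes of bounded path-width, and among definable subclasses of $\Av(321)$, wildness is the only obstacle to decidability. Over all permutations, the first additional binary symbol is what separates decidable from undecidable.

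The main remaining question is whether $\CT(*,*,I)$ is decidable over every tame definable class. By Theorem~\ref{thm:tw} these classes have bounded tree-width, but our automata run on words. The first case to consider is $\Av(231)$, whose members encode ordered trees; we expect it to require branching counter systems such as those of~\cite{JSD}. We also do not know whether tameness can be decided from a finite list of forbidden patterns, and we have not determined the exact complexity of $\CT(*,0,I)$.

\end{document}
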